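# Minimax Location With Nonlinear Costs in Linear Time: Rectilinear Spaces and Trees

Claude

*Autonomous unpublished manuscript*

The one-facility minimax location problem with arbitrary continuous, strictly increasing costs of distance is solved deterministically in a number of operations linear in the number $m$ of existing facilities. This holds for the rectilinear distance, or any fixed polyhedral norm, in $R^n$ for each fixed $n$, and for tree networks. An operation is an arithmetic step, an evaluation of a cost or its inverse, or the solution of one scalar equation involving at most $n+1$ inverse costs (two on a tree). If only the equations are counted, exactly $m-1$ are needed in the worst case by a deterministic procedure on trees.

Key words: Facility location; linear time; lower envelopes; minimax; nonlinear costs; rectilinear distance.

## 1. Introduction

In a minimax location problem, each of $m$ existing facilities incurs a cost that depends on its distance from a new facility, and the largest cost is to be made as small as possible. Dearing [11] allowed the costs $f_i$ to be arbitrary continuous, strictly increasing functions. He formed a lower bound $B$ from the numbers
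$$b(i,j)=(f_i^{-1}+f_j^{-1})^{-1}[d(P_i,P_j)].$$
He showed that $B$ is the optimal value on a tree and in the rectilinear plane, but need not be in rectilinear $R^3$. His procedure uses a quadratic number of the $b(i,j)$, each of which is the root of a nonlinear equation.

This paper asks whether such general costs require more work, in order of magnitude, than linear costs do, when such roots are available as single operations. For trees, and for rectilinear space of every fixed dimension, they do not: $O(m)$ operations suffice, without randomization. No convexity or algebraic form is assumed, and two cost curves may cross any number of times.

The main step, given in section 2, is a linear-time procedure for finding the root of a sum of $K$ lower envelopes of monotone functions, for any fixed $K$. Section 3 applies it with $K\le n+1$ to problems in $R^n$. Section 4 treats trees and determines exactly how many of the $b(i,j)$ must be computed.

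For costs proportional to distance, linear time was obtained on trees by Megiddo [15] and for the Euclidean distance in fixed dimension by Dyer [12]. The rectilinear case is covered by fixed-dimensional linear programming [16]. These methods discard a facility by comparing it with another across a simple bisector, and general costs provide no such bisector. Polynomial procedures for nonlinear costs on trees, with several new facilities, are due to Tansel et al. [17].

With general costs, the problem in $R^n$ is a quasiconvex program. Randomized methods such as Clarkson's [8] therefore solve it in expected linear time; see Amenta, Bern and Eppstein [2] and the survey [13]. The derandomization of Chazelle and Matoušek [7] requires bounded Vapnik–Chervonenkis dimension. That hypothesis fails here, since the set of facilities whose cost at $X$ exceeds $t$ may run through all subsets as $X$ and $t$ vary.

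The closest deterministic results correspond to $K=2$. Chan [6] solved planar convex programs, given a feasible point, with $O(m\log m/\log\log m)$ primitive operations. Apart from degeneracies, the case $K=2$ is also an instance of finding a strict saddlepoint of a matrix (Remark 1). For that problem, Bienstock et al. [4] obtained time $O(m\log m)$, Dallant et al. [10] obtained $O(m\log^*m)$, and Dallant [9] recently obtained $O(m)$. The linear bounds below for trees and the rectilinear plane are thus essentially applications of [9]. The new case is $K\ge3$, which arises in rectilinear $R^n$ for $n\ge3$, where we know of no earlier deterministic linear bound.

Pairing and splitting at a median go back to [15]. Their repetition on geometrically shrinking sets occurs in [10], and the use of a stack to shorten a long list against a short one is suggested by the REDUCE step of [1].

## 2. Formulation and Analysis

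Let $P_1,\dots,P_m$ be the existing facility locations, and let each $f_i$ be continuous and strictly increasing on $[0,\infty)$. Problem P0 is to find
$$f^*=\min_X f(X),\qquad f(X)=\max_{1\le i\le m}f_i[d(X,P_i)].$$
Put $t_0=\max_i f_i(0)$, so that $f\ge t_0$. For $t\ge t_0$, let $r_i(t)=f_i^{-1}(t)$ if $t$ is in the range of $f_i$, and let $r_i(t)=\infty$ otherwise. Then
$$f_i(x)\le t\quad\text{if and only if}\quad x\le r_i(t).\tag{1}$$

Call $\psi:[t_0,\infty)\to(-\infty,\infty]$ *admissible* if it is nondecreasing, is continuous from the right, and tends to $\infty$. Each $r_i$ is admissible. Admissibility is preserved by finite sums, finite minima, positive multiples and the addition of real constants. For admissible $\psi$, define
$$\tau(\psi)=\min\{t\ge t_0:\psi(t)\ge0\}.$$
Thus $\psi(t)\ge0$ exactly when $t\ge\tau(\psi)$. Consequently $\tau$ reverses order, and
$$\tau(\min_i\psi_i)=\max_i\tau(\psi_i).\tag{2}$$

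We count as one operation each real arithmetic step, comparison or memory access, and also each of the following:

(a) an *evaluation* of $f_i(x)$ or $r_i(t)$;

(b) the solution of an *equation*, meaning the computation of $\tau(\lambda_1r_{i_1}+\dots+\lambda_kr_{i_k}-c)$, with positive $\lambda_l$ and real $c$.

For P0 we need only $k\le n+1$ in $R^n$ and $k\le2$ on a tree. In particular,
$$\beta(i,j)=\tau\big(r_i+r_j-d(P_i,P_j)\big)\tag{3}$$
equals $\max\{t_0,b(i,j)\}$ when $b(i,j)$ is defined, and equals $t_0$ otherwise.

The location problems will be reduced to the following envelope problem, denoted by PE. We are given nonempty finite lists $G_1,\dots,G_K$ of admissible functions and a real number $c$. Writing $E_G=\min_{g\in G}g$, we are to find
$$\tau(c+E_{G_1}+\dots+E_{G_K}).$$
In PE, an evaluation gives a value of one listed function. An equation gives $\tau$ of a constant plus a sum of functions taken from different lists.

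Some terminology is needed for the induction. A *$j$-system* consists of nonempty sublists of $j$ of the lists. Its *size* is its total number of entries, and its *sum* $\Phi$ is the sum of its $j$ envelopes. The $0$-system has size $0$ and sum $0$. A *row* for a system is a real constant plus one member from each of one or more of the other $K-j$ lists. A row $\rho$ is *settled at $t$* if
$$\rho(t)+\Phi(t)\ge0.$$
It then remains settled at all larger values of $t$.

We prove two assertions alternately. The constants $a_j$ and $c_j$ in them depend only on $j$ and $K$.

**A($j$), for $1\le j\le K$.** For a $j$-system of size $N$ and sum $\Phi$, and any real $c$, the number $\tau(c+\Phi)$ can be found in $a_jN$ operations.

**C($j$), for $0\le j<K$.** Let a $j$-system of size $N$ and sum $\Phi$ be given, with a nonempty list $R$ of rows (repetitions allowed). In $c_j(N+|R|)$ operations one can find a number
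$$t\le\bar t:=\max_{\rho\in R}\tau(\rho+\Phi)$$
at which at least half of the rows are settled.

Assertion C(0) holds with $c_0=O(K)$: solve one equation for each row and take the largest result.

LEMMA 1: *For $1\le j\le K$, C($j-1$) implies A($j$), with $a_j=O(j)(c_{j-1}+K)$.*

PROOF: Start with $t=t_0$. We delete entries while keeping the required answer equal to $\max\{t,\tau(c+\Phi)\}$, where $\Phi$ is the sum of the current system.

Let $H$ be a longest current list, and let $\Psi$ be the sum of the other $j-1$ envelopes. Apply C($j-1$) to those lists and the rows $c+h$, $h\in H$. By (2), it returns a number
$$t'\le\max_{h\in H}\tau(c+h+\Psi)=\tau(c+\Phi).$$
Replace $t$ by $\max\{t,t'\}$, and delete each $h$ with $c+h(t)+\Psi(t)\ge0$. The terms thereby removed from the displayed maximum are at most $t$, so the answer is preserved. If $H$ is now empty, the answer is $t$. Otherwise repeat.

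A round on a system of size $N'$ takes $(c_{j-1}+O(K))N'$ operations and deletes at least $N'/(2j)$ entries. Summing over the rounds gives the bound.

The next lemma is the main step. A batch of rows is used to shorten one list, but the shortened list is valid only until a certain deadline. The deadline is chosen so that, when it expires, enough rows have been settled to pay for the work that must be redone.

LEMMA 2: *For $1\le j<K$, C($j-1$) and A($j$) together imply C($j$), with $c_j=O(j^2)(c_{j-1}+a_j+K)$.*

PROOF: We describe one pass, which finds $t\le\bar t$ settling at least $|R|/(32j)$ rows.

*The pass.* Form a queue consisting of $\lceil10N/|R|\rceil$ copies of $R$. Its length $L$ satisfies
$$10N\le L\le10N+|R|.$$
Maintain a nondecreasing number $t$, initially $t_0$, and a stack of *stages* numbered $0,\dots,k$. Stage $i$ consists of a $j$-system, of size $N_i$ and sum $\Phi_i$, together with a *deadline* $D_i$. Initially there is only stage 0, which is the given system with $D_0=\infty$. Each later stage is obtained by deleting entries from the stage beneath it, so $\Phi_i\ge\Phi$ everywhere.

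Between steps the following conditions will hold:
$$t\le\bar t,\qquad t<D_k\le\dots\le D_0,\qquad \Phi_i=\Phi\ \text{ on }[t,D_i)\quad(0\le i\le k).\tag{4}$$

A step is performed at the top stage $k$. Let $H$ be a longest list of that stage, and write $\Phi_k=E_H+\Psi$. If fewer than $|H|$ rows remain in the queue, the pass ends. Otherwise the step is as follows.

1. Draw from the queue one row $\rho_h$ for each $h\in H$. Apply C($j-1$) to the other $j-1$ lists of the stage and the rows $\rho_h+h$. Replace $t$ by the larger of $t$ and the number returned. The set
$$H^*=\{h\in H:\rho_h(t)+h(t)+\Psi(t)\ge0\}$$
then has at least $|H|/2$ members.

2. Find a median $\theta$ of the values $\rho_h(t)$, $h\in H^*$, by linear-time selection [5]. Put
$$H^+=\{h\in H^*:\rho_h(t)\ge\theta\},\qquad H^-=\{h\in H^*:\rho_h(t)\le\theta\}.$$
Each of these sets has at least $|H|/4$ members.

3. Use A($j$) to compute $u=\max\{t,\tau(\theta+\Phi_k)\}$. If $\theta=\infty$, take $u=t$.

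4. If $t<\min\{u,D_k\}$, add a new top stage in which $H$ is replaced by $H\setminus H^-$, with deadline $\min\{u,D_k\}$. Otherwise remove every stage whose deadline is at most $t$.

*Verification of (4).* Since $h+\Psi\ge\Phi_k\ge\Phi$, the number returned in part 1 is at most $\bar t$. The conditions on the order of the deadlines follow from part 4. It remains to examine the sum of a newly added stage.

Let $t\le s<\min\{u,D_k\}$. Then $\theta$ is finite and $s<\tau(\theta+\Phi_k)$. For each $h\in H^-$, monotonicity gives
$$\theta+E_H(s)+\Psi(s)<0\le\rho_h(t)+h(t)+\Psi(t)\le\theta+h(s)+\Psi(s).$$
Hence $h(s)>E_H(s)$. Thus $H\setminus H^-$ is nonempty and has the same envelope as $H$ at $s$. This proves (4).

*Good and bad steps.* Call a step *good* if $u<D_k$, and *bad* otherwise. In a good step we have $t\le u<D_k$, so (4) gives $\Phi(u)=\Phi_k(u)$. Therefore
$$\rho_h(u)+\Phi(u)\ge\theta+\Phi_k(u)\ge0\qquad(h\in H^+).\tag{5}$$
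These rows are thus settled, with respect to the original system, once $t$ reaches $u$.

No bad step occurs at stage 0, because $u$ is finite. At any other stage, a bad step is the last step performed there. Indeed, either the stage is removed at once, or it is covered by a stage with the same deadline, and the two can only be removed together.

Define the *successor* of a step to be the bad step, if there is one, performed at the stage which that step created. Each bad step is the successor of exactly one earlier step. The steps are therefore partitioned into *chains*, each consisting of a good step followed by zero or more bad steps.

*Counting settled rows.* Consider a chain whose first step is performed at a stage of size $N_k$. The sets $H^-$ of its steps are disjoint sets of entries of that stage. Each step draws $|H|\le4|H^-|$ rows. The whole chain therefore draws at most
$$4N_k\le4j|H|\le16j|H^+|\tag{6}$$
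rows, where $H$ and $H^+$ in (6) belong to the first step.

Call the chain *closed* if the final value of $t$ is at least the number $u$ of its first step. By (5) and (6), at least the fraction $1/(16j)$ of the rows drawn by a closed chain are settled at the end of the pass.

If a chain is not closed, each of its steps creates a stage with deadline $u$, and that stage is never removed. The sets $H^-$ deleted in forming the stages of the final stack are disjoint. Hence all the chains that are not closed together draw at most $4N$ rows.

Fewer than $N$ rows remain in the queue. The closed chains thus draw at least $L-5N\ge L/2$ rows, and at least $L/(32j)$ entries of the queue are settled. Every entry of $R$ was copied equally often, so at least $|R|/(32j)$ entries of $R$ are settled.

*Number of operations.* A step takes $(c_{j-1}+a_j+O(K))N_k$ operations, including the copying and eventual removal of a stage. It draws at least $N_k/j$ rows. A pass therefore takes $O(j)(c_{j-1}+a_j+K)L$ operations.

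Repeat the pass on the rows still unsettled, retaining the largest value of $t$ obtained. This value never exceeds $\bar t$. After at most $32j$ passes, at least half of $R$ is settled. This proves the lemma.

PROPERTY 1: *Problem PE with $K$ lists and $N$ functions in all can be solved deterministically in $K^{O(K)}N$ operations.*

PROOF: Starting from C(0), the two lemmas give in turn A(1), C(1), A(2), …, C($K-1$), A($K$). They also give $c_j=O(j^3)(c_{j-1}+K)$, whence $a_K=K^{O(K)}$.

REMARK 1: Let $K=2$ and $c=0$. Suppose that the functions $g\in G_1$ and $h\in G_2$ are finite, continuous and strictly increasing, and that the roots $\tau(g+h)$ are distinct and exceed $t_0$. Consider the matrix with entries
$$g(\tau(g+h))=-h(\tau(g+h)).$$
The pair with the largest root gives an entry that is strictly largest in its row and strictly smallest in its column. This is the connection with [4], [9] and [10].

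## 3. The Rectilinear Distance Problem in $R^n$

We first consider linear inequalities whose right-hand sides grow with $t$. An inequality with right-hand side $\infty$ imposes no restriction.

PROPERTY 2: *Fix a finite set $V\subset R^n$. Consider the system*
$$v_i\cdot X\le\phi_i(t),\qquad 1\le i\le N,\tag{7}$$
*where $v_i\in V$ and each $\phi_i$ is admissible. The least $t\ge t_0$ for which (7) has a solution can be found deterministically in $O(N)$ operations. Here evaluations refer to the $\phi_i$, and each equation involves a constant and a positive combination of at most $n+1$ of the $\phi_i$.*

PROOF: Omit the members of $V$ that do not occur, and put $e_v=\min\{\phi_i:v_i=v\}$. Then (7) is equivalent to $v\cdot X\le e_v(t)$ for $v\in V$. Let
$$\Lambda=\Big\{\lambda\in R^V:\ \lambda\ge0,\ \sum_v\lambda_v=1,\ \sum_v\lambda_vv=0\Big\}.$$
Apply Farkas' lemma to the inequalities with finite right-hand sides. It shows that the system is solvable exactly when
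$$\sum_{v:\lambda_v>0}\lambda_ve_v(t)\ge0$$
for every $\lambda\in\Lambda$ supported on those inequalities. Such $\lambda$ form a face of $\Lambda$, and for all other $\lambda\in\Lambda$ the sum is $\infty$. It is therefore equivalent to impose the condition at all vertices of $\Lambda$.

If $\Lambda$ is empty, the required value is $t_0$. Otherwise it is
$$\max_{\lambda\text{ a vertex of }\Lambda}\ \tau\Big(\sum_{v:\lambda_v>0}\lambda_ve_v\Big).\tag{8}$$
Besides nonnegativity, $\Lambda$ is defined by $n+1$ equations, so a vertex has at most $n+1$ positive coordinates. Each term of (8) is thus an instance of PE with $K\le n+1$, whose lists are $\{\lambda_v\phi_i:v_i=v\}$. The number of vertices is bounded in terms of $V$ alone, and Property 1 completes the proof.

A polyhedral norm gives a distance of the form
$$d(X,Y)=\max_{v\in V}v\cdot(X-Y),$$
where $V$ is finite, symmetric about the origin, and spans $R^n$. The rectilinear distance corresponds to $V=\{-1,1\}^n$.

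PROPERTY 3: *For a fixed polyhedral norm in $R^n$, problem P0 can be solved deterministically in $O(m)$ operations, using equations with at most $n+1$ terms. The procedure gives $f^*$, an optimal location, and a description of all optimal locations by $|V|$ linear inequalities. For the rectilinear distance the number of operations is $2^{O(n^2)}m$.*

PROOF: By (1), for $t\ge t_0$ we have $f(X)\le t$ exactly when
$$v\cdot X\le r_i(t)+v\cdot P_i\qquad(v\in V,\ 1\le i\le m).$$
Property 2 gives the least $t$ for which this system is solvable, and that value is $f^*$. The optimal locations are then the solutions of
$$v\cdot X\le\min_i\{r_i(f^*)+v\cdot P_i\}\qquad(v\in V).$$
One of them can be found in a further number of operations independent of $m$.

For $|V|=2^n$, the vertices of $\Lambda$ and of the optimal set can be enumerated in $2^{O(n^2)}$ operations. Each term of (8) takes $(n+1)^{O(n)}m$ operations. This gives the last assertion.

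Formula (8) also shows what the pairwise bound omits. In the rectilinear plane, $\Lambda$ has two vertices, each supported on an opposite pair $\{v,-v\}$, and (8) reduces to $B$. In rectilinear $R^3$ there are four such vertices and two more. The latter put weight $1/4$ on each corner of one of the two regular tetrahedra inscribed in the cube $\{-1,1\}^3$.

As an example, take the instance of [11] with identity costs and facilities at $(1,0,0)$, $(0,1,0)$, $(0,0,1)$ and $(1,1,1)$. For the tetrahedron
$$(-1,1,1),\quad(1,-1,1),\quad(1,1,-1),\quad(-1,-1,-1),$$
the four envelopes are $t-1$, $t-1$, $t-1$ and $t-3$. Their sum vanishes at $t=3/2$, which is the value of $f$ at $(1/2,1/2,1/2)$. The pairwise bound is only $1$.

REMARK 2: Property 2 also covers a fixed number $p$ of new facilities, where the objective is the maximum of all the costs $f_{ia}[d(X_a,P_i)]$ and $g_{ab}[d(X_a,X_b)]$, each continuous and strictly increasing. Take $t_0$ to be the largest of these costs at distance zero. For a fixed polyhedral norm, the level sets have the form (7) in $R^{np}$, with a fixed set of coefficient vectors. Thus $O(m)$ operations suffice, using equations with at most $np+1$ terms.

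REMARK 3: Suppose each $f_i$ is piecewise linear with at most $s\ge2$ pieces, and that its breakpoints and values are stored in sorted arrays. An evaluation then takes $O(\log s)$ arithmetic steps. An equation with a fixed number of terms takes $O(\log^2s)$ steps, by a binary search among the breakpoints of each term. In fixed dimension, Property 3 therefore gives an exact solution in $O(m\log^2s)$ arithmetic steps, whether or not the costs are concave.

## 4. Minimax Problems on a Tree Network

Let the existing facilities $P_1,\dots,P_m$ be the nodes of a tree $T$ with positive edge lengths. The new facility may be placed at any point of $T$. For nonempty sets $U$ and $W$ of nodes, identified with their indices, use (3) to define
$$B(U,W)=\max_{i\in U,\ j\in W}\beta(i,j),\qquad B(U)=B(U,U).$$
Let $B$ be the value of $B(U)$ for the set of all nodes.

We recall why $f^*=B$, as shown in [11], in a form that also finds an optimal point. The triangle inequality gives $f\ge B$. The balls with centers $P_i$ and radii $r_i(B)$ meet pairwise. Root the tree at a node $o$. The highest point of ball $i$ has depth $\max\{0,d(o,P_i)-r_i(B)\}$. Let $x^*$ be a deepest one of these highest points. The ball that supplies $x^*$ consists of points at or below $x^*$. Every other ball meets that ball and reaches at least as high as $x^*$, so it contains $x^*$. Thus $x^*$ is optimal, and it is found from $B$ in $O(m)$ operations.

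Suppose that every path from $U$ to $W$ passes through a node $c$. Then (2) gives
$$B(U,W)=\tau\Big(\min_{i\in U}\{r_i-d(c,P_i)\}+\min_{j\in W}\{r_j-d(c,P_j)\}\Big),\tag{9}$$
which is an instance of PE with $K=2$.

LEMMA 3: *Let $S$ be the node set of a subtree, let $c\in S$, and let $s\in S$ maximize $f_i[d(c,P_i)]$ over $i\in S$. If $P_s=c$, then $B(S)=t_0$. Otherwise, let $U$ be the node set of the component containing $P_s$ when $c$ is deleted from the subtree, and let $W=S\setminus U$. Then $B(W)\le B(U,W)$.*

PROOF: Put $F=f_s[d(c,P_s)]$. If $P_s=c$, then $F\le t_0$. All the balls of $S$ then contain $c$ at level $t_0$, and $B(S)=t_0$.

In the other case, put $t=B(U,W)$. We claim that $r_j(t)\ge d(c,P_j)$ for all $j\in W$. If $t\ge F$, this follows from (1). If $t<F$, then $r_s(t)<d(c,P_s)$, and the claim follows from (9). Thus all the balls of $W$ contain $c$ at level $t$, so $B(W)\le t$.

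PROPERTY 4: *On a tree, the minimax problem can be solved deterministically in $O(m)$ operations, using equations with at most two terms.*

PROOF: We use a centroid search, as in Kariv and Hakimi [14]. To compute $B(S)$, choose a node $c$ whose deletion leaves components with at most $|S|/2$ nodes each. This node, the distances from it, and the index $s$ of Lemma 3 are found in $O(|S|)$ operations.

By Lemma 3, either $P_s=c$ and $B(S)=t_0$, or
$$B(S)=\max\{B(U),B(U,W)\}.$$
Property 1 and (9) give $B(U,W)$ in $O(|S|)$ operations, and $B(U)$ is computed recursively. Since $|U|\le|S|/2$, the total is $O(m)$.

Solving an equation may be much harder than evaluating a cost. We therefore conclude by counting equations alone, allowing any finite number of other operations. Counts of a similar form occur for two-dimensional grids in [3], under a different query model. The procedure in part (a) below is not claimed to run in linear time.

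PROPERTY 5: *Let $m\ge2$.*

*(a) On any tree with $m$ nodes, $f^*$ can be found deterministically by solving at most $m-1$ equations, each of which computes one $\beta(i,j)$.*

*(b) There is a placement of $m$ facilities on a path for which every deterministic procedure that always finds $f^*$ must, for some costs, solve at least $m-1$ equations. This holds even if the equations may have any number of terms. It also holds for the same placement along a line in $R^n$, with any norm.*

PROOF: (a) Apply Lemma 3 to the whole tree at each node $c$. If $P_s=c$ ever occurs, then $B=t_0$. Otherwise let each node select the incident edge leading toward its $P_s$. There are $m$ nodes and $m-1$ edges, so some edge is selected from both ends. Let $U$ and $W$ be the node sets on its two sides. Lemma 3, applied at both ends, gives $B=B(U,W)$.

Let $G$ and $H$ be the two lists in (9), and start with $t=t_0$. We delete entries while maintaining $B=\max\{t,\tau(E_G+E_H)\}$.

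Choose $g\in G$ and $h\in H$, and compute $t'=\tau(g+h)$, which is one of the $\beta(i,j)$. Replace $t$ by $\max\{t,t'\}$ and put $z=g(t')$. If $z=\infty$, delete $g$. Otherwise $g(t)\ge z$ and $h(t)\ge-z$. Compute
$$t_1=\tau(E_G-z),\qquad t_2=\tau(E_H+z).$$
By (2), this needs no equations, since $\tau(r_i-x)=\max\{t_0,f_i(\max\{x,0\})\}$.

The sum $E_G+E_H$ is negative below $\min\{t_1,t_2\}$, so we may replace $t$ by $\max\{t,\min\{t_1,t_2\}\}$. If $t_1\le t_2$, then $E_G(t)+h(t)\ge0$, and we delete $h$. Otherwise $g(t)+E_H(t)\ge0$, and we delete $g$.

Each equation thus deletes one of the $m$ entries. After at most $m-1$ equations one list is empty, and then $t=B$.

(b) Place the facilities at $P_1=0$ and $P_i=i+1$ for $2\le i\le m$, where the coordinate measures distance along the path or line. Let $f_1$ be the identity. For $i\ge2$, specify $f_i$ through
$$y_i(t)=P_i-r_i(t).$$
This may be any continuous, strictly decreasing function on $[0,\infty)$ with $y_i(0)=P_i$ and limit $-\infty$. Then $t_0=0$, and $\beta(1,i)$ is the fixed point of $y_i$. If the largest of these fixed points is $t^*\le2$, then the point with coordinate $t^*$ lies in every ball at level $t^*$. In that case $f^*=t^*$.

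We answer the procedure's requests while maintaining an interval $[a,b]$, initially $[1,2]$, and a set of *free* indices, initially $\{2,\dots,m\}$. For a free index, $y_i$ is specified only outside $(a,b)$, with $y_i(a)=b$ and $y_i(b)=a$. Every other $y_i$ is completely specified and has its fixed point at or below $a$. As long as a free index remains, every number in $(a,b)$ is a possible value of $f^*$.

A request involving no free index is answered directly. There are two other cases.

1. An evaluation for a free index asks for a point of the graph of $y_i$, given one of its coordinates. Choose $z\in(a,b)$ different from that coordinate. Provisionally complete all the free functions so that they pass through $(z,z)$ with slope $-1$ nearby. The requested point has abscissa $t'\ne z$.

2. An equation involves some free index $i$. Put $z=(a+b)/2$, and provisionally complete the other free functions by $a+b-t$. Complete $y_i$ permanently, with $y_i(z)\in(a,z)$ chosen so that the expression in the equation is nonzero at $z$. At most one choice of $y_i(z)$ is excluded, because the weights are positive. The answer $t'$ to the equation then differs from $z$, and the fixed point of $y_i$ is less than $z$. The index $i$ ceases to be free.

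In either case, give the answer so obtained. Then choose an interval $[z-\varepsilon,z+\varepsilon]\subset(a,b)$, of at most half the previous length, on which the remaining free functions have slope $-1$. Take it small enough to exclude $t'$ and to lie above the fixed points of all the functions that are not free. Make this the new $[a,b]$, and withdraw the provisional values of the free functions in its interior. By strict monotonicity, every completion agrees with all the answers given so far.

Each equation removes at most one free index. A procedure that stops after at most $m-2$ equations therefore cannot have determined $f^*$. Nor can a correct procedure continue forever with at most $m-2$ equations. In such a run the intervals would either become constant or shrink to a point, and in either event there would be permissible costs consistent with the entire run. Hence some instance requires $m-1$ equations.

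Property 3 relies on the norm having a fixed finite set of facet directions, and Property 4 relies on the absence of cycles. Whether a deterministic linear bound holds for the Euclidean distance with arbitrary increasing costs is not settled here.
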